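# Max-Affine Regression: The Sample Cost of Initialization Beyond Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a maximum of $k$ affine functions in dimension $d$, with $k$ fixed. For isotropic sub-Gaussian covariates obeying a small-ball condition, iterative methods are known to converge from a good initialization using a number of samples nearly linear in $d$. For Gaussian covariates, a spectral method supplies the initialization at the same cost. Whether this extends to the larger class was left open. We show that it does not, for statistical query algorithms or low-degree polynomials: when the design is unknown, they need $d^{(1/2-o(1))\log k}$ samples. The hard problem has orthonormal slopes, equally likely pieces, and universal sub-Gaussian and small-ball constants. A lower bound of $d^{\Omega(\log k)}$ persists when the design is obtained by deleting a $k^{-1/5}$ fraction of Gaussian covariates. The constant $1/2$ is sharp among designs with bounded density relative to the Gaussian. For every such design, we give a polynomial-time initialization from $d^{(1/2+o(1))\log k}$ samples, while exhaustive search needs only $O(d)$.

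## 1 Introduction

In max-affine regression, one observes $n$ independent copies of a pair $(X,Y)\in\mathbb R^d\times\mathbb R$ with
$$Y=\max_{1\le j\le k}\big(\langle X,\theta_j^*\rangle+b_j^*\big)+\epsilon, \tag{1}$$
where the noise $\epsilon$ is centered, $\sigma$-sub-Gaussian and independent of $X$. The goal is to estimate $\beta_j^*=(\theta_j^*,b_j^*)$ for each $j$. The model contains real phase retrieval and serves as a parametric form of convex regression.

Least squares for this model is non-convex, and it is commonly attacked by alternating minimization (AM) [MB09]. Ghosh, Pananjady, Guntuboyina and Ramchandran [GPGR19] analyzed this approach in two parts. Their local guarantee for AM needs only a design that is isotropic, sub-Gaussian and anti-concentrated. Their initialization, a spectral step followed by a low-dimensional search, needs a Gaussian design. Both parts use $\widetilde O(d)$ samples for fixed $k$. They suggested that estimated score functions might extend the initialization to other designs. Kim and Lee [KL23] proved local guarantees for gradient methods under the same assumptions, and recorded the extension of the spectral step as an open question.

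The Gaussian case has since advanced considerably. Gaitonde and Mossel [GM24] reduced the cost of the search. Zhou [Zho26] obtained time polynomial in both $d$ and $k$ for well-separated slopes. Damian, Lee and Bruna [DLB25] showed that $O(d)$ Gaussian samples reveal the relevant subspace of general piecewise linear functions. Since the spectral step rests on convexity, which forces the response to correlate with a quadratic, one might expect Gaussianity to be only a convenience.

**Contributions.** We show that it is not, and we determine the price of giving it up.

Theorem 1 constructs designs that satisfy the assumptions of the local theory with universal constants, and under which the first $m$ moments of $X$ *given* $Y$ are exactly those of a standard Gaussian. Here
$$m\ge\log k-O(\log^{3/4}k),$$
and the regression function is the maximum of $k$ orthonormal linear forms. A second construction attains $m=\lfloor\frac1{50}\log k\rfloor$ with a density at most $1+k^{-1/5}$ times the Gaussian density.

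Theorem 2 deduces that statistical query algorithms and low-degree polynomials need about $d^{(m+1)/2}$ samples. In these models, no guarantee of the form $n\ge C(k)\,d^{c}$ with a universal exponent $c$ is possible, however large $C(k)$ may be.

Theorem 3 gives a matching polynomial-time algorithm for every design whose density is bounded by a multiple of the Gaussian density. This class contains both hard examples. Over it, the lower and upper bounds on the exponent of $d$ meet at
$$\big(\tfrac12+o(1)\big)\log k\qquad\text{as }k\to\infty.$$

To our knowledge, no statistical-computational gap was known for model (1) under these assumptions. The closest lower bounds concern intersections of halfspaces. Tiegel's bound [Tie24] uses quadratic lifts of the covariates, which are not sub-Gaussian with a dimension-free constant. The bound of Hsu et al. [HSSV22] uses Gaussian covariates but adversarial labels. In our examples, the design is regular and the model is exactly specified.

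**Organization.** Section 2 describes the assumptions, the models of computation and the algorithm. Section 3 states the results and the ideas behind them, and Section 4 discusses what remains open. Proofs are in the appendix.

**Notation.** Logarithms are natural. Constants $C,c$ may change from line to line and are universal unless stated otherwise. We write $\gamma_d$ for the standard Gaussian law on $\mathbb R^d$, and $\varphi,\Phi$ for the univariate density and distribution function. For a measure $\mu$, we write $\mu(F)=\int F\,d\mu$. The orthonormal Hermite polynomials are $h_a$, and $h_\alpha(x)=\prod_i h_{\alpha_i}(x_i)$. The symmetric Hermite tensor $H_l(x)$ satisfies $\langle H_l(x),u^{\otimes l}\rangle=h_l(\langle u,x\rangle)$ for unit $u$, and $\langle H_l(x),H_l(x')\rangle=\sum_{|\alpha|=l}h_\alpha(x)h_\alpha(x')$. The projection onto a subspace $\mathcal S$ is $\Pi_{\mathcal S}$.

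## 2 Background and problem formulation

### 2.1 Model and geometric parameters

Following [GPGR19], let $\pi_{\min}$ be the smallest probability with which a given piece attains the maximum in (1). Let
$$\Delta=\min_{j\ne j'}\|\theta_j^*-\theta_{j'}^*\|^2,\qquad \kappa=\max_j\frac{\max_{j'\neq j}\|\theta^*_j-\theta^*_{j'}\|^2}{\min_{j'\ne j}\|\theta_j^*-\theta_{j'}^*\|^2}.$$
The law $P_X$ of the covariates is unknown throughout. The local theory assumes the following.

**Assumption 1.** The law $P_X$ is isotropic, and for all unit $u$, real $\lambda,w$ and $\delta>0$,
$$\mathbb E e^{\lambda\langle u,X\rangle}\le e^{\lambda^2\eta^2/2},\qquad \Pr\{(\langle u,X\rangle+w)^2\le\delta\}\le(c_{\mathsf s}\delta)^\zeta .$$

It also requires an initialization for which, after relabeling, the quantity
$$\min_{c>0}\max_{j\ne j'}\frac{\|c(\beta_j^{(0)}-\beta_{j'}^{(0)})-(\beta_j^*-\beta_{j'}^*)\|}{\|\theta_j^*-\theta_{j'}^*\|} \tag{2}$$
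is below a small threshold independent of $d$. Our upper bound uses a different condition.

**Assumption 2.** For some $B\ge1$, we have $P_X\le B\gamma_d$ as measures, $\max_j\|\beta_j^*\|\le B$, $\sigma\le B$ and $\pi_{\min}\ge1/B$.

### 2.2 Models of computation

A *statistical query* algorithm with sample size $n$ adaptively chooses functions $\phi:\mathbb R^{d+1}\to[0,1]$. For each, the oracle $\mathrm{VSTAT}(n)$ returns a number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p=\mathbb E\phi(X,Y)$ [FGR+17].

A *degree-$D$ statistic* is a square-integrable function of the $n$ observations that is a polynomial of total degree at most $D$ in the covariates. It may depend arbitrarily on the responses. Such statistics are the standard proxy for spectral and moment methods [KWB19].

Lower bounds in these two models are unconditional. They are evidence, but not proof, of hardness for all efficient algorithms.

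### 2.3 Methodology

Let $\omega_t$ be the weight of the largest node in the $t$-point Gauss quadrature rule for $\gamma_1$, so that $\omega_1,\omega_2,\omega_3=1,\frac12,\frac16$. Set
$$t=t(k):=\min\{t:\ k\,\omega_t<1\}.$$
The procedure below follows the iterative subspace methods developed for Gaussian multi-index models in [DIKR25, DLB25].

**Algorithm 1** (parameters $r,s,T,\delta_0$). Split the data into $2T+1$ equal batches, and set $\mathcal S=\{0\}$. Perform steps 1 and 2 a total of $T$ times, and then perform step 3.

1. Write $x=(x',x'')$ in orthonormal coordinates on $\mathcal S$ and $\mathcal S^\perp$. For $0\le i\le r$, $|\alpha|\le r$ and $1\le a\le2t-1$, regard $y^ih_\alpha(x')H_a(x'')$ as a matrix whose rows are indexed by the first tensor index. Let $\widehat G_{i\alpha a}$ and $\widehat G'_{i\alpha a}$ be its averages over two fresh batches.
2. Let $\widehat\Gamma$ be the symmetric part of $\sum_{i,\alpha,a}\widehat G_{i\alpha a}(\widehat G'_{i\alpha a})^\top$. Add its top $s$ eigenvectors to $\mathcal S$, or all of them if there are fewer.
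3. Take a minimal $\delta_0$-net of the ball of radius $B$ in $\mathcal S\times\mathbb R$. Return the $k$-tuple of net points with the least squared error on the last batch.

## 3 Main results

### 3.1 Designs that conceal the maximum

**Definition 1.** An exchangeable random vector $Z\in\mathbb R^k$ with a density is *$m$-concealed* if $M:=\max_jZ_j$ is bounded and
$$\mathbb E[h_\alpha(Z)\mid M]=0\qquad\text{whenever }1\le|\alpha|\le m.$$

Let $U\in\mathbb R^{d\times k}$ have orthonormal columns $u_1,\dots,u_k$. With $Z$, $G\sim\gamma_d$ and $\epsilon$ independent, put
$$X=UZ+(I-UU^\top)G,\qquad Y=\max_j\langle X,u_j\rangle+\epsilon=M+\epsilon. \tag{3}$$
This is model (1) with $\pi_{\min}=1/k$, $\Delta=2$ and $\kappa=1$.

**Theorem 1.** *There are universal constants $k_0,C,\eta,c_{\mathsf s}$ such that for each $k\ge k_0$, there exist:*

*(a) an $m$-concealed vector with $m\ge\log k-C\log^{3/4}k$, whose law is at most $3^k\gamma_k$ and whose maximum is uniform on an interval of length one;*

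*(b) an $m$-concealed vector with $m=\lfloor\frac1{50}\log k\rfloor$, whose law is at most $(1+k^{-1/5})\gamma_k$.*

*In both cases, for every $d\ge k$ and every $U$, the design (3) satisfies Assumption 1 with parameters $(\eta,\zeta,c_{\mathsf s})$, where $\zeta=1/2$.*

In part (a), the regression function has variance $1/12$, so the signal is not weak. Yet the moments $\mathbb E[YX]$ and $\mathbb E[Y(XX^\top-I)]$ used by the spectral method vanish. They still vanish after any transformation of $Y$, as do their analogues up to order $m$.

The design in part (b) can be produced by drawing Gaussian covariates and discarding at most a $k^{-1/5}$ fraction of them, by a randomized rule that looks only at the covariate.

### 3.2 Lower bounds for initialization

Let $P_U$ be the law of $(X,Y)$ in (3). Let $Q$ be the law under which $Y$ has the same marginal, but $X\sim\gamma_d$ is independent of $Y$.

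**Theorem 2.** *Let $Z$ and $m$ be as in either part of Theorem 1, and let $U$ be uniformly distributed.*

*(a) Let $\epsilon\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$. There is $c(k,\sigma)>0$ such that if*
$$n\le c(k,\sigma)\Big(\frac d{\log(40N)}\Big)^{(m+1)/2},$$
*then there is a valid $\mathrm{VSTAT}(n)$ oracle for $P_U$ with the following property. Any unit vector $\widehat u$ computed from $N$ queries satisfies $\|U^\top\widehat u\|^2\le20k/d$ with probability at least $0.9$.*

*(b) Let the noise have any law, including $\epsilon=0$. If $\vartheta:=4\eta^2k^2\sqrt{D/d}\le1/2$, then every degree-$D$ statistic $F$ satisfies*
$$\big(\mathbb E_UP_U^{\otimes n}(F)-Q^{\otimes n}(F)\big)^2\le\big(e^{4n\vartheta^{m+1}}-1\big)\operatorname{Var}_{Q^{\otimes n}}(F).$$

Apply part (a) to the direction of $\theta_1^{(0)}-\theta_2^{(0)}$. It shows that the initialization error (2) is at least $\sqrt{1-20k/d}$ under every relabeling. The zero vector achieves error $1$.

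Part (b) says that low-degree statistics cannot even detect that $Y$ depends on $X$. It also allows $k$ to grow. With $k$ and $D$ of order $d^{1/10}$, the design of Theorem 1(b) requires $d^{\Omega(\log d)}$ samples. Under an exactly Gaussian design, the same regression function is learnable in polynomial time [Zho26].

### 3.3 A matching algorithmic guarantee

**Theorem 3.** *Fix $k\ge2$, $B\ge1$ and $\tau>0$. There are parameters for Algorithm 1 and a constant $C_*$, all depending only on $(k,B,\tau)$, such that the following holds under Assumption 2. Given $n=\lceil C_*d^{t(k)}\rceil$ samples, the algorithm uses $O_{k,B,\tau}(d^{O(t(k))})$ arithmetic operations, and with probability at least $0.9$ its output satisfies*
$$\max_j\min_{j'}\|\beta_j^*-\widehat\beta_{j'}\|\le\tau.$$
*Moreover, $t(k)\le\frac12\log k+C\sqrt{\log k}$. Step 3 alone, run with $\mathcal S=\mathbb R^d$, achieves the same accuracy from $C_*d$ samples in exponential time.*

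When $\tau<\sqrt\Delta/2$, distinct pieces are matched to distinct estimates, and the error (2) is at most $2\tau/\sqrt\Delta$. The output is therefore a valid starting point for the local methods. The constant $C_*$ comes from a compactness argument and is not explicit.

Combining the three theorems gives the following.

**Corollary 1.** *Fix $k\ge k_0$ and $B\ge3^k$. Consider the problems that satisfy Assumption 2, and Assumption 1 with the constants of Theorem 1. For estimation to a fixed small accuracy as $d\to\infty$:*

- *$O(d)$ samples suffice without computational constraints.*
- *$O(d^{\frac12\log k+C\sqrt{\log k}})$ samples suffice in polynomial time.*
- *With $n\le d^{\frac12\log k-C\log^{3/4}k}$, statistical query algorithms need $\exp(d^{\Omega_k(1)})$ queries. At this sample size, statistics of degree $d^{\Omega_k(1)}$ are needed even for detection.*

### 3.4 Proof ideas and technical challenges

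Given $M=v$, each coordinate of $Z$ is at most $v$ and equals $v$ with probability $1/k$. It thus has an atom at the edge of its support. A law with $m$ Gaussian moments can carry an edge atom of mass at most about $e^{-m}$. This forces $m\lesssim\log k$, and it is the source of Theorem 3.

The difficulty in Theorem 1(a) is to attain this bound while *exactly one* coordinate sits at the edge. A product law would produce ties, which violate the small-ball condition. Forcing exactly one maximizer, on the other hand, creates negative correlations that low-order moments can detect. We cancel these correlations at every order up to $m$ by tilting the other coordinates with one shared random scalar $\rho$. The cancellation is exact when $\mathbb E\rho^r=\binom{k-1}{r}^{-1}$.

Theorem 1(b) converts small low-degree Hermite weight into exact orthogonality by duality and hypercontractivity. This idea comes from work on approximate resilience [DFT+15, HSSV22], where it is used to modify labels. We apply it to the design, on all level sets of the maximum at once. Given Theorem 1, Theorem 2 follows the hidden-subspace method of [DKS17] and its low-degree counterpart [MW21]. We include the short argument.

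## 4 Discussion

### 4.1 Related models

For Gaussian multi-index models, the order of the first informative conditional moment governs the complexity [DIKR25, DLB25], and this order is determined by the link function. Here the link is fixed and convex, and the design alone raises the order to $\log k$. Unknown truncation is also known to make Gaussian mean estimation hard [DKPZ24]. In that problem, truncation biases the quantity being estimated. In Theorem 1(b), it leaves the law of $Y$ given $X$ unchanged.

### 4.2 Future directions

Our upper bound uses Assumption 2, and we do not know whether the exponent under Assumption 1 alone is larger than $\frac12\log k$. Our hard designs depend on the parameters, so the lower bounds do not apply when $P_X$ is known. We have not optimized $k_0$, and the exact exponent for each small $k$ is not determined here. Finally, efficient learners exist for related classification problems under unknown log-concave designs [DKM26]. Log-concavity is thus a natural alternative hypothesis for a global theory.

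# Appendix

We use the following standard facts.

**(F1)** *Mehler's formula and the Cramér–Indritz bound.* For $0<s<1$,
$$\sum_{a\ge0}s^ah_a(x)^2=(1-s^2)^{-1/2}e^{sx^2/(1+s)},\qquad\text{and}\qquad|h_a(x)|\le e^{x^2/4}.$$

**(F2)** *Hypercontractivity.* A polynomial $p$ of degree at most $m$ satisfies $\|p\|_{L^q(\gamma)}\le(q-1)^{m/2}\|p\|_{L^2(\gamma)}$ for $q\ge2$.

**(F3)** *Hahn–Banach.* Let $\mu$ be a finite measure. A linear functional of norm at most $\varepsilon$ on a subspace of $L^1(\mu)$ has the form $F\mapsto\mu(Fg)$ with $|g|\le\varepsilon$.

**(F4)** *Densities of sums* [RV15, Theorem 1.2]. If independent variables $X_i$ have densities at most $K$, then $\sum_iu_iX_i$ has density at most $\sqrt2K/\|u\|$.

**(F5)** *Gauss quadrature* [Sze75, Chapter 3]. A probability density on an interval with $2t$ finite moments shares its first $2t-1$ moments with a law supported on the zeros of its $t$-th orthogonal polynomial. These zeros lie in the interval and carry positive weights.

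## A Proof of Theorem 1

### A.1 Proof of part (a)

We state two lemmas, whose proofs follow in Section A.3.

**Lemma 1.** *Let $m\ge8$ and $R=\sqrt{2m}+3$. There is a probability density $\nu$ on $[-R,R]$, with $\varphi/2\le\nu\le3\varphi/2$ on that interval, whose first $m$ moments are standard Gaussian. For $v\in[R,R+1]$, there are functions $\psi_v$, jointly measurable in $v$ and their argument, such that $|\psi_v|\le H:=\exp(m+Cm^{3/4})$ and*
$$\int p\,\psi_v\,\nu=p(v)-\int p\,\nu\qquad\text{whenever }\deg p\le m.$$

**Lemma 2.** *If $k\ge4m$, there is a random variable $\rho\in[0,2m^2/k]$ with $\mathbb E\rho^r=\binom{k-1}r^{-1}$ for $0\le r\le m$.*

Let $m$ be the largest integer with $\exp(m+C_1m^{3/4})\le k$. Then $m\ge\log k-C\log^{3/4}k$. For $C_1$ and then $k_0$ large enough, we have $m\ge8$ and
$$k\ge\max\{4m^2H,\ \ 1/\varphi(R+1),\ \ 4m^4(R+1)^2\}. \tag{4}$$

**Construction.** Draw independently $M\sim\mathrm{Unif}[R,R+1]$, a uniform index $J\in\{1,\dots,k\}$, and $\rho$ from Lemma 2. Set $Z_J=M$, and draw the other coordinates independently from the density
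$$(1-\rho\,\psi_M)\,\nu.$$
This is a probability density, since $|\rho\psi_M|\le1/2$ by (4) and $\int\psi_M\nu=0$. It is at most $\frac94\varphi$ and is supported on $[-R,R]$. Hence $M=\max_jZ_j$, and $Z$ is exchangeable.

On the set where $z_j$ is the largest coordinate, $Z$ has density at most $k^{-1}\prod_{i\ne j}\frac94\varphi(z_i)$. By (4), $k^{-1}\le\varphi(z_j)$ for $z_j\in[R,R+1]$. The law of $Z$ is therefore at most $3^k\gamma_k$.

**Moments.** For $1\le a\le m$, Lemma 1 gives
$$\int h_a\,(1-\rho\psi_v)\,\nu=-\rho\,h_a(v). \tag{5}$$
Let $1\le|\alpha|\le m$, and suppose that $\alpha$ has $r$ nonzero entries. The index $J$ falls on one of them with probability $r/k$. Consequently,
$$\mathbb E[h_\alpha(Z)\mid M=v]=\Big(\prod_ih_{\alpha_i}(v)\Big)\Big[\frac rk\,\mathbb E(-\rho)^{r-1}+\frac{k-r}k\,\mathbb E(-\rho)^r\Big].$$
The bracket vanishes, because
$$\frac{r}{\binom{k-1}{r-1}}=\frac{r!\,(k-r)!}{(k-1)!}=\frac{k-r}{\binom{k-1}r}.$$
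So $Z$ is $m$-concealed. In particular, $X$ is centered and isotropic.

**Sub-Gaussianity.** Rotate so that the first $k$ coordinates of $X$ form $Z$. For a unit vector $u$, write
$$\langle u,X\rangle=u_JM+S,\qquad S=\sum_{i\ne J}u_iX_i,\qquad\varsigma^2=1-u_J^2.$$
Given $(M,J,\rho)$, the coordinates $X_i$ with $i\ne J$ are independent and have densities at most $\frac94\varphi$. By (5) and (4), their mean vector has norm at most $\sqrt k\rho M\le1$. Thus $S$ has conditional sub-Gaussian norm at most $C\varsigma$.

For the other term, use $e^{ax}\le1+xe^a$ for $a\ge0$ and $x\in[0,1]$. Together with (4), this gives
$$\mathbb Ee^{u_J^2M^2/2}\le\frac1k\sum_{j\le k}\Big(1+u_j^2e^{(R+1)^2/2}\Big)\le2.$$
Hence $\langle u,X\rangle$ has bounded sub-Gaussian norm. Since it is centered, it is $\eta$-sub-Gaussian for a universal $\eta$.

**Small-ball condition.** It suffices to bound the density of $\langle u,X\rangle$ by a universal constant, conditionally on $(J,\rho)$. If $\varsigma=0$, this density is at most one.

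Otherwise, let $g_v$ be the density of $S$ given also $M=v$. Tilt the conditional law by $e^{\lambda S}$, with $\lambda=\pm1/\varsigma$. The coordinates remain independent. Since $|\lambda u_i|\le1$, Jensen's inequality gives $\mathbb Ee^{\lambda u_iX_i}\ge e^{-1}$. Each tilted density is therefore at most $\frac94\varphi(x)e^{|x|+1}\le C$.

By (F4), $g_v(x)e^{\lambda x}\le(C/\varsigma)\,\mathbb Ee^{\lambda S}\le C'/\varsigma$. Using both signs of $\lambda$ yields $g_v(x)\le(C/\varsigma)e^{-|x|/\varsigma}$. The density of $\langle u,X\rangle$ at $w$ is then at most
$$\int_R^{R+1}\frac C\varsigma\,e^{-|w-u_Jv|/\varsigma}\,dv\le C\min\Big\{\frac1\varsigma,\frac2{|u_J|}\Big\}\le C'.\qquad\blacksquare$$

### A.2 Proof of part (b)

Let $m=\lfloor\frac1{50}\log k\rfloor$, with $k$ large. In this subsection, $G\sim\gamma_k$ and $M=\max_jG_j$. Let $I=[v_-,v_+]$, where $1-\Phi(v_-)=(\log k)/k$ and $v_+=\sqrt{3\log k}$. Then $\Pr\{M\notin I\}\le k^{-1}+k^{-1/2}$.

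Let $\mu_v$ be the law of $G$ given $M=v$. Under $\mu_v$, a uniformly chosen coordinate equals $v$, and the others are independent Gaussians conditioned to be at most $v$. We claim that for $v\in I$ and $\deg p\le m$,
$$|\gamma_k(p)-\mu_v(p)|\le\tfrac13k^{-1/5}\,\mu_v(|p|). \tag{6}$$

Assume (6) for now. Consider the functions $F=\sum_{|\alpha|\le m}T_\alpha(M)h_\alpha(G)$, with $T_\alpha$ bounded and measurable, as a subspace of $L^1$ on the event $\{M\in I\}$. Conditioning on $M$ and applying (6) shows that the functional
$$F\mapsto\mathbb E\big[(T_0(M)-F)\mathbf 1\{M\in I\}\big]$$
is well defined and has norm at most $\frac13k^{-1/5}$. By (F3), there is a function $g$ with $|g|\le\frac13k^{-1/5}$ such that, for all these $F$,
$$\mathbb E\big[F\,(1+g)\mathbf 1\{M\in I\}\big]=\mathbb E\big[T_0(M)\mathbf 1\{M\in I\}\big].$$

Let $Z$ have density $(1+g)\mathbf 1\{M\in I\}/\Pr\{M\in I\}$ with respect to $\gamma_k$, and permute its coordinates uniformly at random. The last display shows that this is a probability density and that $Z$ is $m$-concealed. The density is at most $1+k^{-1/5}$. The design is then centered, isotropic and at most $2\gamma_d$, which gives Assumption 1.

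**Proof of claim (6).** For $a\ge1$ and $v\in I$,
$$\mathbb E[h_a(G_1)\mid G_1\le v]=-\frac{h_{a-1}(v)}{\sqrt a}\cdot\frac{\varphi(v)}{\Phi(v)}.$$
The Mills ratio bound gives
$$\frac{\varphi(v)}{\Phi(v)}\le2(v_-+1)(1-\Phi(v_-))\le\frac{\log^2k}k.$$
Put $b_a=k^{-1}\log^2k\cdot\max\{|h_a(v)|,|h_{a-1}(v)|\}$. Suppose that $\alpha$ has $r$ nonzero entries. Summing over the position of the maximum gives
$$|\mu_v(h_\alpha)|\le(r+1)\prod_{i:\alpha_i>0}b_{\alpha_i}\le\prod_{i:\alpha_i>0}2b_{\alpha_i}.$$
By (F1) with $s=1/11$, we have $\sum_{a\le4m}h_a(v)^2\le2\cdot11^{4m}k^{1/4}\le2k^{0.45}$. Hence
$$\sum_{1\le|\alpha|\le4m}\mu_v(h_\alpha)^2\le\Big(1+4\sum_{a=1}^{4m}b_a^2\Big)^k-1\le\exp\big(16k^{-0.55}\log^4k\big)-1\le k^{-1/2}.$$
By Cauchy–Schwarz, every polynomial $q$ of degree at most $4m$ therefore satisfies
$$|\gamma_k(q)-\mu_v(q)|\le k^{-1/4}\|q\|_{L^2(\gamma_k)}. \tag{7}$$

Normalize $p$ so that $\|p\|_{L^2(\gamma_k)}=1$. By (F2), the $L^2(\gamma_k)$ norms of $p^2$ and $p^4$ are at most $3^m$ and $49^m$, and $49^m\le k^{0.08}$. So (7) gives $\mu_v(p^2)\ge1/2$ and $\mu_v(p^4)\le2\cdot9^m$. Hölder's inequality now yields
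$$\mu_v(|p|)\ge\mu_v(p^2)^{3/2}\mu_v(p^4)^{-1/2}\ge3^{-m}/4.$$
Finally, apply (7) to $p$. Since $4\cdot3^mk^{-1/4}\le4k^{-0.22}\le\frac13k^{-1/5}$, this proves (6). ∎

### A.3 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** We first prove a restricted-range inequality of Mhaskar–Saff type [MS84]. If $\deg p\le m$, then $F=p\varphi$ lies in the span of the functions
$$e_i(x)=\pi^{-1/4}h_i(\sqrt2x)e^{-x^2/2},\qquad0\le i\le m,$$
which are orthonormal in $L^2(dx)$. Thus $|F|\le\|F\|_2\sqrt{\mathcal K}$, where $\mathcal K=\sum_{i\le m}e_i^2$.

By (F1), $\mathcal K\le m+1$. Combined with $\|F\|_2^2\le\|F\|_1\|F\|_\infty$, this gives $\|F\|_2\le\sqrt{m+1}\,\|F\|_1$.

Next let $a=m^{-1/3}\le1/2$ and $s=(1-a)/(1+a)$. Then $1-s^2\ge a$ and $s^{-m}\le e^{2ma+ma^3}$. Mehler's formula gives
$$\mathcal K(x)\le s^{-m}\big(\pi(1-s^2)\big)^{-1/2}e^{-ax^2}\le2m^{1/6}e^{-a(x^2-2m)}.$$
Using $x^2-2m\ge2\sqrt{2m}\,(|x|-\sqrt{2m})$, we obtain
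$$\int_{|x|>R}|F|\le2\sqrt{m+1}\,e^{-3m^{1/6}}\|F\|_1\le\tfrac13\|F\|_1.$$

Hence $\big|\int_{|x|>R}p\varphi\big|\le\frac12\int_{-R}^R|p|\varphi$. By (F3), there is a function $g$ with $|g|\le1/2$ such that $\int_{-R}^Rpg\varphi=\int_{|x|>R}p\varphi$ for all such $p$. Take $\nu=(1+g)\varphi$ on $[-R,R]$.

For the second assertion, let $L_i$ be the Legendre polynomials, and set
$$\Lambda_v(x)=\sum_{i=0}^m\frac{2i+1}{2R}L_i(v/R)L_i(x/R).$$
Then $\int_{-R}^Rp\Lambda_v=p(v)$ for $\deg p\le m$. We have $|L_i|\le1$ on $[-1,1]$, and Laplace's integral formula gives $|L_i(1+w)|\le e^{i\sqrt{2w}}$ for $w\ge0$. Therefore $|\Lambda_v|\le(m+1)^2e^{2m^{3/4}}$ on $[-R,R]$.

Since $\nu\ge\varphi(R)/2\ge e^{-m-C\sqrt m}$, the function $\psi_v=\Lambda_v/\nu-1$ has the required properties. ∎

**Proof of Lemma 2.** The density $w(x)=k(1+x)^{-k-1}$ on $(0,\infty)$ has $r$-th moment $k\,\mathrm{Beta}(r+1,k-r)=\binom{k-1}r^{-1}$ for $r<k$. Let $\rho$ follow its $m$-point Gauss rule. By (F5), $\rho$ is positive and has the required moments.

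Its possible values are the zeros of
$$P(x)=(1+x)^{k+1}\frac{d^m}{dx^m}\Big[x^m(1+x)^{m-k-1}\Big],$$
since $m$ integrations by parts show that $P$ is $w$-orthogonal to all polynomials of lower degree. Expand $x^m=(1+x)^m-m(1+x)^{m-1}+\cdots$ and differentiate. This shows that $P$ is a nonzero multiple of
$$(1+x)^m-m\,\frac{k+1-m}{k+1-2m}\,(1+x)^{m-1}+\cdots.$$
Its zeros therefore sum to $m^2/(k+1-2m)\le2m^2/k$, and this bounds each of them. ∎

## B Proof of Theorem 2

Let $\zeta_l(Y)=\mathbb E[H_l(Z)\mid Y]$ and $a_l=\mathbb E\|\zeta_l(Y)\|^2$. Since $Z$ is $m$-concealed and the noise is independent of $Z$, we have $a_l=0$ for $1\le l\le m$. Under $P_U$, we have $\mathbb E[H_l(X)\mid Y]=U^{\otimes l}\zeta_l(Y)$.

Let $U'$ be an independent copy of $U$, and put $\delta=\|U^\top U'\|_{\mathrm{op}}$. Then
$$K_l(U,U'):=\mathbb E_Y\big\langle U^{\otimes l}\zeta_l(Y),\,U'^{\otimes l}\zeta_l(Y)\big\rangle\qquad\text{satisfies}\qquad|K_l|\le a_l\delta^l. \tag{8}$$
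Each of the $k^2$ entries of $U^\top U'$ is distributed as a coordinate of a uniform unit vector, whose $L^p$ norm is at most $\sqrt{p/d}$ for $p\ge2$. Bounding $\delta$ by the Frobenius norm gives
$$\mathbb E\delta^p\le(k^2p/d)^{p/2}\qquad\text{for }p\ge2. \tag{9}$$

**Proof of part (a).** Let $\mathcal L_U=dP_U/dQ$. We first check that $\chi:=\operatorname{Var}_Q(\mathcal L_U)$ is bounded in terms of $k$ and $\sigma$.

Let $M$ take values in an interval of length $\ell$, and let $\varphi_\sigma$ and $p_Y$ be the densities of $\epsilon$ and $Y$. For $v$ in that interval, Jensen's inequality gives
$$\int\frac{\varphi_\sigma(y-v)^2}{p_Y(y)}\,dy\le\mathbb E\int\frac{\varphi_\sigma(y-v)^2}{\varphi_\sigma(y-M)}\,dy\le e^{\ell^2/\sigma^2}.$$
Since the law of $Z$ is at most $3^k\gamma_k$, it follows that $\chi\le3^ke^{\ell^2/\sigma^2}$. Parseval's identity gives $\chi=\sum_{l>m}a_l$. Together with (8), it also gives
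$$\operatorname{Cov}_Q(\mathcal L_U,\mathcal L_{U'})=\sum_{l>m}K_l\le\chi\,\delta^{m+1}.$$

Fix a query $\phi$, and let
$$\mathcal A=\Big\{U:\ P_U(\phi)-Q(\phi)>\sqrt{\operatorname{Var}_Q(\phi)/(2n)}\Big\}.$$
Suppose that $\Pr(\mathcal A)\ge1/(40N)$. Then $\operatorname{Var}_Q(\phi)>0$, since $P_U\ll Q$. Average over $U\in\mathcal A$ and apply Cauchy–Schwarz in $L^2(Q)$. With $p=2\log(40N)$, Hölder's inequality and (9) then give
$$\frac1{2n}\le\chi\,\mathbb E\big[\delta^{m+1}\mid U,U'\in\mathcal A\big]\le\chi\Pr(\mathcal A)^{-2/p}\big(\mathbb E\delta^{p(m+1)}\big)^{1/p}\le e\chi\Big(\frac{k^2p(m+1)}d\Big)^{(m+1)/2}.$$
This contradicts the bound on $n$ when $c(k,\sigma)$ is small enough. The same argument applies to $1-\phi$.

Write $b=P_U(\phi)$ and $g=|b-Q(\phi)|$. We have shown that, except with probability $1/(20N)$,
$$g^2\le\frac{Q(\phi)(1-Q(\phi))}{2n}\le\frac{b(1-b)+g}{2n}.$$
This implies $g\le\max\{1/n,\sqrt{b(1-b)/n}\}$, so that $Q(\phi)$ is a valid answer.

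Let the oracle answer $Q(\phi)$ whenever this is valid, and $P_U(\phi)$ otherwise. Fix the algorithm's random seed, and consider the run in which every answer is $Q(\phi)$. Its queries and its output $\widehat u_0$ do not depend on $U$. By a union bound, the actual run coincides with this one with probability at least $0.95$. Since $\mathbb E\|U^\top\widehat u_0\|^2=k/d$, Markov's inequality completes the proof. ∎

**Proof of part (b).** Let $s=1/(4\eta^2k)$, and note that $\eta\ge1$ by isotropy. Jensen's inequality, (F1) and sub-Gaussianity give
$$\sum_ls^la_l\le(1-s^2)^{-k/2}\,\mathbb Ee^{s\|Z\|^2}\le(1-s^2)^{-k/2}(1-2s\eta^2)^{-k/2}\le2.$$
Thus $a_l\le2(4\eta^2k)^l$.

Write $F=\sum_{|\alpha|\le D}c_\alpha(\mathbf y)h_\alpha(\mathbf x)$, where $\mathbf x\in\mathbb R^{nd}$ and $\mathbf y\in\mathbb R^n$ collect the data. The law of $\mathbf y$ is the same under $Q^{\otimes n}$ and under every $P_U^{\otimes n}$. Also, $\operatorname{Var}_{Q^{\otimes n}}(F)\ge\sum_{\alpha\ne0}\mathbb Ec_\alpha^2$.

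By Cauchy–Schwarz, the left side of the claimed inequality is at most $\operatorname{Var}_{Q^{\otimes n}}(F)$ times
$$\sum_{1\le|\alpha|\le D}\mathbb E_{\mathbf y}\Big(\mathbb E_U\,\mathbb E_{P_U^{\otimes n}}[h_\alpha(\mathbf x)\mid\mathbf y]\Big)^2=\sum_{1\le l_1+\dots+l_n\le D}\mathbb E_{U,U'}\prod_{i=1}^nK_{l_i},$$
where $K_0=1$. A term vanishes unless every nonzero $l_i$ exceeds $m$. By (8) and (9), each remaining term is at most $\prod_{i:l_i>0}2\vartheta^{l_i}$. The sum is therefore at most
$$\Big(1+2\sum_{l>m}\vartheta^l\Big)^n-1\le e^{4n\vartheta^{m+1}}-1.\qquad\blacksquare$$

## C Proof of Theorem 3

The first lemma is a form of the classical Chebyshev–Markov–Stieltjes inequality. It implies the stated bound on $t(k)$.

**Lemma 3.** *If $W\le b$ almost surely and the first $2t-1$ moments of $W$ are standard Gaussian, then $\Pr\{W=b\}\le\omega_t\le e^{-2t+6\sqrt t}$.*

Given a subspace $\mathcal S$, let $\lambda_j=\|\Pi_{\mathcal S^\perp}\theta_j^*\|$. Let $w_j=\Pi_{\mathcal S^\perp}\theta_j^*/\lambda_j$, with $w_j=0$ if $\lambda_j=0$. Define
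$$A_j=\langle\Pi_{\mathcal S}\theta_j^*,X\rangle+b_j^*,\qquad W_j=\langle w_j,X\rangle,\qquad f=\max_j(A_j+\lambda_jW_j).$$
Then $Y=f+\epsilon$. The second lemma says that whenever $\mathcal S$ is inadequate, there is an informative moment of order less than $2t(k)$ in $\mathcal S^\perp$.

**Lemma 4.** *For each $\delta_0>0$, there are $r\in\mathbb N$ and $c_0>0$, depending only on $(k,B,\delta_0)$, with the following property. Suppose that Assumption 2 holds and that $\max_j\lambda_j\ge\delta_0$. Then there are an index $j$ with $\lambda_j\ge c_0$, an order $1\le a\le2t(k)-1$, and a monomial $q$ of degree at most $r$ in $(Y,A_1,\dots,A_k)$, such that*
$$|\mathbb E[q\,h_a(W_j)]|\ge c_0.$$

We prove the theorem from these lemmas in three steps. The value of $\delta_0$ is chosen at the end.

**Step 1: Each round makes progress.** Condition on the current subspace $\mathcal S$. Let $G_{i\alpha a}=\mathbb E\widehat G_{i\alpha a}$ and $\Gamma=\sum_{i,\alpha,a}G_{i\alpha a}G_{i\alpha a}^\top$. Set
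$$F_i(x)=\frac{dP_X}{d\gamma_d}(x)\,\mathbb E[Y^i\mid X=x].$$
For fixed $i$, the quantities $\|G_{i\alpha a}\|_{\mathrm F}^2$ are sums of squares of disjoint sets of Hermite coefficients of $F_i$. Bessel's inequality therefore gives
$$\operatorname{tr}\Gamma\le\sum_{i\le r}\|F_i\|_{L^2(\gamma_d)}^2\le B\sum_{i\le r}\mathbb EY^{2i}\le C_2.$$

Suppose that $\max_j\lambda_j\ge\delta_0$, and take $j,a,q$ from Lemma 4. We can write $q=Y^i\sum_{|\alpha|\le r}c_\alpha h_\alpha(X')$. Here $\sum_\alpha c_\alpha^2$ is the Gaussian second moment of a monomial in $A_1,\dots,A_k$, so it is bounded in terms of $r$ and $B$. Moreover,
$$\mathbb E[q\,h_a(W_j)]=\sum_\alpha c_\alpha\,w_j^\top G_{i\alpha a}\,w_j^{\otimes(a-1)}.$$
Cauchy–Schwarz now gives $w_j^\top\Gamma w_j\ge4c_2$ for some $c_2>0$. Both $c_2$ and $C_2$ depend only on $(k,B,\delta_0)$. In particular, they do not depend on $\dim\mathcal S$.

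Set $s=\lceil C_2/c_2\rceil$, and suppose that
$$\|\widehat\Gamma-\Gamma\|_{\mathrm F}\le c_2. \tag{10}$$
By Weyl's inequality, all eigenvalues of $\widehat\Gamma$ are at most $C_2+c_2$, and all but the top $s$ are at most $2c_2$. If $\mathcal S'$ is the span of the added eigenvectors, then
$$3c_2\le w_j^\top\widehat\Gamma w_j\le2c_2+(C_2+c_2)\|\Pi_{\mathcal S'}w_j\|^2.$$
Thus $\sum_j\lambda_j^2$ decreases by at least $c_3:=c_0^2c_2/(C_2+c_2)$.

This sum starts at no more than $kB^2$, and no $\lambda_j$ ever increases. Take an integer $T>kB^2/c_3$. If (10) holds in every round, then at the end $\max_j\lambda_j<\delta_0$ and $\dim\mathcal S\le sT$.

**Step 2: Sampling error.** In this step, constants may depend on $(k,B,\delta_0)$. Since $\dim\mathcal S\le sT$, the number of triples $(i,\alpha,a)$ is bounded. Fix one of them, and drop the subscripts.

For any fixed tensor $V$, Cauchy–Schwarz, the bound $P_X\le B\gamma_d$ and (F2) give
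$$\mathbb E\big\langle Y^ih_\alpha(X')H_a(X''),V\big\rangle^2\le C\|V\|_{\mathrm F}^2.$$
Hence the covariance operator of $\widehat G$ has norm at most $C/n$. It follows that $\mathbb E\|\widehat G'\|_{\mathrm F}^2\le C+Cd^a/n$. It also follows that
$$\mathbb E\|(\widehat G-G)V^\top\|_{\mathrm F}^2\le\frac{Cd}n\|V\|_{\mathrm F}^2$$
for every fixed matrix $V$ of the same shape as $G$.

Now write $\widehat G\widehat G'^\top-GG^\top=(\widehat G-G)\widehat G'^\top+G(\widehat G'-G)^\top$. Independence of the two batches and $a\le2t-1$ give
$$\mathbb E\|\widehat\Gamma-\Gamma\|_{\mathrm F}^2\le C\Big(\frac dn+\frac{d^{2t}}{n^2}\Big).$$
For $n\ge C_*d^t$ with $C_*$ large, Markov's inequality shows that (10) holds in all $T$ rounds with probability at least $0.95$.

**Step 3: The search.** Write $\xi=(X,1)$, and note that $\mathbb E\langle\xi,v\rangle^2\le B\|v\|^2$. Each $\beta_j^*$ is within $2\delta_0$ of a net point. So some candidate function $f'$ satisfies $\mathbb E(f'-f)^2\le4kB\delta_0^2$.

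There are at most $(1+2B/\delta_0)^{k(\dim\mathcal S+1)}$ candidates. Their squared losses have sub-exponential norms bounded in terms of $k$ and $B$. Suppose that $n\ge C(k,B,\delta_0)(\dim\mathcal S+1)$. Bernstein's inequality and a union bound then show that, with probability at least $0.95$, all empirical risks are within $\delta_0^2$ of their means. The selected function $\widehat f$ then satisfies
$$\mathbb E(\widehat f-f)^2\le6kB\delta_0^2. \tag{11}$$

We pass to parameter error by a pigeonhole argument, as in [GPGR19]. Fix $j$. For some $j'$, there is an event of probability at least $1/(kB)$ on which piece $j$ of $f$ and piece $j'$ of $\widehat f$ both attain their maxima. On this event, $f-\widehat f=\langle\xi,v\rangle$ with $v=\beta_j^*-\widehat\beta_{j'}$.

Suppose that $v\ne0$. Under $\gamma_d$, the variable $\langle\xi,v\rangle/\|v\|$ is normal with second moment one. It therefore lies in $[-x,x]$ with probability at most $2x$ when $x\le1/4$. Take $x=1/(4kB^2)$. Under $P_X$, this probability is at most $1/(2kB)$, and so
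$$\mathbb E(\widehat f-f)^2\ge\frac{x^2\|v\|^2}{2kB}.$$
Together with (11), this gives $\|v\|\le14k^2B^3\delta_0$. Choose $\delta_0=\tau/(14k^2B^3)$.

All matrices in the algorithm have $d^{O(t)}$ entries, and the net has bounded size. This gives the operation count. If instead $\mathcal S=\mathbb R^d$, then every $\lambda_j$ is zero, and Step 3 alone proves the last assertion of the theorem. ∎

### C.1 Proof of Lemma 3

Let $z$ be the largest node of the $t$-point Gauss rule. Let $q$ be the polynomial of degree $t-1$ that equals one at $z$ and vanishes at the other nodes. By (F5),
$$0\le\mathbb E[(b-W)q(W)^2]=(b-z)\,\omega_t.$$
So $b\ge z$, and hence $q(b)\ge1$. It follows that $\Pr\{W=b\}\le\mathbb Eq(W)^2=\omega_t$.

To bound $\omega_t$, note that $x\mapsto e^{zx}$ has nonnegative even derivatives. It therefore lies above its Hermite interpolant of degree $2t-1$ at the nodes. Integrating gives $\omega_te^{z^2}\le e^{z^2/2}$, that is, $\omega_t\le e^{-z^2/2}$.

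Finally, $z$ is the top eigenvalue of the $t\times t$ tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{t-1}$. Testing against the indicator of the last $\lceil\sqrt t\rceil$ coordinates gives $z\ge2(1-t^{-1/2})\sqrt{t-\sqrt t}$. Thus
$$z^2/2\ge2t(1-t^{-1/2})^3\ge2t-6\sqrt t.\qquad\blacksquare$$

### C.2 Proof of Lemma 4

Suppose that the lemma fails. For each $r\in\mathbb N$, choose a dimension, a problem and a subspace that violate it with $c_0=1/r$.

The vectors $(A,W,\epsilon)$ all lie in $\mathbb R^{2k+1}$, and they have uniformly sub-Gaussian tails by Assumption 2. Pass to a subsequence along which three things hold: the $\lambda_j$ converge, a fixed index $j_0$ has $\lambda_{j_0}\ge\delta_0$, and $(A,W,\epsilon)$ converges in law. Then $f$ converges jointly with these variables, and all joint moments converge.

We keep the same notation for the limit, in which $\epsilon$ is still independent of $(A,W)$. Let $\mathcal J=\{j:\lambda_j>0\}$, and define the event
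$$\Omega=\{f>A_i\ \text{ for all }i\notin\mathcal J\}.$$
We show that $\Pr(\Omega)$ is both positive and zero.

*The event $\Omega$ has positive probability.* Before the limit, $W_{j_0}$ is standard normal and independent of $A$ under $\gamma_d$. Hence, for every $i$ and every $x>0$,
$$\Pr\{|A_{j_0}+\lambda_{j_0}W_{j_0}-A_i|<x\}\le Bx/\delta_0.$$
Also, $\Pr\{f=A_{j_0}+\lambda_{j_0}W_{j_0}\}\ge1/B$. Both inequalities pass to the limit by the portmanteau theorem.

In the limit, $f\ge A_i$ for every $i\notin\mathcal J$. On the event that piece $j_0$ attains the maximum, the first inequality shows that equality has probability zero. Therefore $\Pr(\Omega)\ge1/B$.

*The event $\Omega$ has probability zero.* Fix $j\in\mathcal J$ and $1\le a\le2t-1$. In the limit,
$$\mathbb E[(f+\epsilon)^iA^\beta h_a(W_j)]=0\qquad\text{for all }i\text{ and all multi-indices }\beta.$$
By the binomial theorem, the independence of $\epsilon$ and induction on $i$, we get $\mathbb E[f^iA^\beta h_a(W_j)]=0$ for all $i$ and $\beta$.

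The Fourier transform of the signed measure $\mathbb E[h_a(W_j)\mathbf 1\{(f,A)\in\cdot\,\}]$ is entire, because the tails are sub-Gaussian. All its derivatives vanish at the origin, so it is identically zero. Hence $\mathbb E[h_a(W_j)\mid f,A]=0$.

Given $(f,A)$, the variable $W_j$ thus has $2t-1$ Gaussian moments and is at most $(f-A_j)/\lambda_j$. Lemma 3 gives
$$\Pr\{f=A_j+\lambda_jW_j\mid f,A\}\le\omega_t\qquad\text{for each }j\in\mathcal J.$$
The event $\Omega$ is determined by $(f,A)$, and on $\Omega$ some piece in $\mathcal J$ attains the maximum. Consequently $\Pr(\Omega)\le k\omega_t\Pr(\Omega)$. Since $k\omega_t<1$, we conclude that $\Pr(\Omega)=0$, a contradiction. ∎
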